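# Most stringent tests for the area between two regression curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much power can be achieved when the equivalence of two parametric regression curves is tested through the area between them. The errors are normal and the design is finite. The curves may touch, provided that on the boundary of the hypotheses they are within $t$ of each other on a set of measure $O(t^\gamma)$, where $0<\gamma\le 2/3$. We bound the smallest maximal distance of a level $\alpha$ test from the power envelope from above and, along a subsequence, from below. On parameter balls the two constants agree for all but countably many radii. On small such balls around two E-max curves with an interior tangency, the distance is asymptotic to a multiple of $n^{-1/4}(\log n)^{-3/4}$, which we determine in terms of Bernstein's constant for $t_+^{3/2}$. In this situation the constrained bootstrap test with known variances exceeds its level by at least a multiple of $n^{-1/4}$, and it loses at least this order of power once its nominal level is corrected.

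Keywords: equivalence testing, comparison of curves, power envelope, bootstrap, Bernstein constant

AMS Subject classification: 62F05; 62F40; 41A44

## 1 Introduction

Two dose response curves are often regarded as interchangeable if the area $d_1$ between them is below a threshold $\epsilon>0$. This leads to the hypotheses

$$H_0: d_1\ge\epsilon\quad\text{versus}\quad H_1: d_1<\epsilon. \tag{1.1}$$

Extending the approach of Dette et al. (2018), Bastian et al. (2023) constructed a constrained bootstrap test for (1.1). They proved that it is consistent and has asymptotic level $\alpha$ if the curves coincide only on a null set. Under this condition $d_1$ is differentiable, and first order power bounds are available (Romano, 2005).

Less is known beyond the first order. For smooth parameters, efficient tests are also second order efficient (Pfanzagl, 1979), and constrained resampling is highly accurate (DiCiccio et al., 2001). But the area is not twice differentiable where the curves touch, which already happens for E-max models. The impossibility results of Hirano and Porter (2012), Fang and Santos (2019) and Bei and Navjeevan (2026) do not apply either, because they require a derivative which is nonlinear or zero.

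In this paper we determine how far any test can be improved in this intermediate situation. Following Wald (1943), we measure a test by its maximal shortcoming, that is, its largest distance from the power envelope. Under the assumptions described in the abstract, we express the best value, including its constant, by an approximation problem attached to the given model. We are not aware of an earlier result of this precision for a parameter with only one derivative.

The closest earlier work concerns the problem of regions (Efron and Tibshirani, 1998). From it we take the signed distance, and from Shimodaira (2008) the idea of treating a nonsmooth boundary as nearly flat and reducing bias by approximate Gaussian deconvolution. Best approximation also governs the estimation of nonsmooth functionals (Lepski et al., 1999), and a Bernstein constant appears in the minimax risk found by Cai and Low (2011). Our lower bound rests on an additional observation. A test with small shortcoming is close to a half-space test, and this limits the frequencies in its power function more strongly than analyticity alone does.

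The main results are stated in Section 2. Section 3 analyses the bootstrap and describes a test attaining the bound, and Section 4 treats E-max and polynomial models. The assumptions and proofs are collected in Section 5.

## 2 Power bounds for the area between the curves

We observe

$$Y_{\ell,i,j}=m_\ell(x_{\ell,i},\beta_\ell)+\eta_{\ell,i,j},\qquad j\le n_{\ell,i},\quad i\le k_\ell,\quad \ell=1,2,$$

with independent $N(0,\sigma_\ell^2)$ errors. The variances are known (but see Remark 2.3). The total sample size is $n$, and $\beta=(\beta_1,\beta_2)$ varies in a compact set $B\subset\mathbb R^p$. Put

$$\theta_\beta=m_1(\cdot,\beta_1)-m_2(\cdot,\beta_2),\qquad d_1(\beta)=\int_{\mathcal X}|\theta_\beta|,\qquad \Gamma=\{\beta\in B:d_1(\beta)=\epsilon\}.$$

Apart from smoothness and identifiability, our main condition is that, for some $\gamma\in(0,2/3]$,

$$\lambda\{x\in\mathcal X:|\theta_b(x)|\le t\}\le Ct^\gamma\qquad(b\in\Gamma,\ t>0), \tag{2.1}$$

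where $\lambda$ is Lebesgue measure.

Fix $\alpha\in(0,1/2)$. A possibly randomized test $\varphi$ has level $\alpha$ if $\mathbb E_\beta\varphi\le\alpha$ for all $\beta\in B$ with $d_1(\beta)\ge\epsilon$. The power envelope $\pi_n^*(\beta)$ is the supremum of $\mathbb E_\beta\varphi$ over these tests. For a compact subset $A$ of the interior $B^\circ$, the shortcoming of the most stringent test is

$$\mathcal S_n(A)=\inf_{\varphi\text{ of level }\alpha}\ \sup_{\beta\in A,\ d_1(\beta)<\epsilon}\{\pi_n^*(\beta)-\mathbb E_\beta\varphi\}.$$

For $\beta\in\Gamma$ let $I_\beta$ be the limiting Fisher information per observation, and define

$$f_\beta=\nabla_\beta\theta_\beta,\qquad a_\beta=\int_{\mathcal X}\operatorname{sgn}(\theta_\beta)f_\beta,\qquad s_\beta^2=a_\beta^\top I_\beta^{-1}a_\beta,$$

$$Q_\beta(h)=\int_{\mathcal X}\big\{|\theta_\beta+h^\top f_\beta|-|\theta_\beta|-\operatorname{sgn}(\theta_\beta)\,h^\top f_\beta\big\}.$$

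We equip the tangent space $\mathcal T_\beta=\{h:a_\beta^\top h=0\}$ with the Euclidean norm $(h^\top I_\beta h)^{1/2}$. A *profile* at $\beta$ is a locally uniform limit

$$G(h)=\lim_{j\to\infty}\frac{Q_{b_j}(t_jh)}{s_\beta\,t_j^{1+\gamma}}\qquad(h\in\mathcal T_\beta),$$

where $b_j\in\Gamma$, $b_j\to\beta$ and $t_j\downarrow0$. It describes the shape of $\Gamma$ under magnification. A profile is *persistent* if it is obtained along a whole family $(b_t,t)$, $t\downarrow 0$.

A real continuous function $F$ of polynomial growth on a Euclidean space is called *band-limited* if its Fourier transform is supported in the closed unit ball. By the Paley–Wiener–Schwartz theorem (Hörmander, 1990, Theorem 7.3.1), this holds if and only if $F$ has an entire extension with $|F(x+iy)|\le C(1+|x|+|y|)^Ne^{|y|}$ for some $C,N$. Define

$$\mathcal E(G)=\inf_{F\text{ band-limited}}\|G-F\|_\infty,\qquad e(A)=\sup\{\mathcal E(G):G\text{ is a profile at a point of }\Gamma\cap A\},$$

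$$\rho_n=n^{-\gamma/2}\Big(\frac\gamma2\log n\Big)^{-(1+\gamma)/2}.$$

**Theorem 2.1.** *Suppose that Assumptions 1–3 in Section 5 hold, in particular (2.1) with $0<\gamma\le2/3$. Let $A\subset B^\circ$ be compact with $\Gamma\cap A^\circ\neq\emptyset$. Then $e(A)<\infty$ and*

$$\sqrt{2/\pi}\;e(A^\circ)\le\limsup_{n\to\infty}\frac{\mathcal S_n(A)}{\rho_n}\le\sqrt{2/\pi}\;e(A). \tag{2.2}$$

*Moreover, for $\beta\in\Gamma\cap A^\circ$ the following statements hold.*

1. *If $G$ is a persistent profile at $\beta$, then $\liminf \mathcal S_n(A)/\rho_n\ge\sqrt{2/\pi}\,\mathcal E(G)$.*
2. *Suppose that $\liminf_{t\downarrow0}t^{-\gamma}\lambda\{|\theta_\beta|\le t\}>0$, and that for some $h\in\mathcal T_\beta$ the function $h^\top f_\beta$ has no zero in common with $\theta_\beta$. Then $\liminf\mathcal S_n(A)/\rho_n>0$.*

For concentric closed balls, $e(A)$ is monotone in the radius. The two sides of (2.2) therefore agree for all but countably many radii.

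For a one-dimensional covariate the profiles can be computed. For a monic polynomial $P$ of degree $r\ge2$ let

$$\chi_P(t)=\int_{\mathbb R}\big\{|P(\xi)-t|-|P(\xi)|+t\operatorname{sgn}P(\xi)\big\}\,d\xi,\qquad \mathsf B_r=\sup_P\mathcal E(\chi_P).$$

We will see that $0<\mathsf B_r<\infty$ and $\mathsf B_2=\frac83\,\mathcal E(t_+^{3/2})$. The number $\mathcal E(t_+^{3/2})$ is the Bernstein constant of the function $t_+^{3/2}$.

**Theorem 2.2.** *Suppose that Assumptions 1–3 hold with $\gamma=1/r$ for an integer $r\geq 2$, that $\mathcal X$ is an interval, and that $\partial_x^j\theta_b(x)$ is continuous in $(x,b)$ for $j\le r$. Let $\beta\in\Gamma\cap B^\circ$.*

1. *If all zeros of $\theta_\beta$ have order less than $r$, then $e(\{\beta\})=0$.*
2. *Suppose that $\theta_\beta(x)\sim q(x-\bar x)^r$ at an interior point $\bar x$, where $q\ne0$, that all other zeros have lower order, and that*
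$$\omega^2:=f_\beta(\bar x)^\top I_\beta^{-1}f_\beta(\bar x)-\{a_\beta^\top I_\beta^{-1}f_\beta(\bar x)\}^2/s_\beta^2>0.$$
*Then*
$$e(\{\beta\})\le\mathsf B_r\,\kappa_\beta,\qquad\text{where}\quad \kappa_\beta=\frac{\omega^{1+1/r}}{s_\beta|q|^{1/r}}.$$
*If $r=2$, or if both models are polynomials of degree $r$ with free coefficients, then equality holds and the supremum is approached by persistent profiles.*

Here $s_\beta^2$ is the asymptotic variance of the estimated area. The quantity $\omega^2$ is the asymptotic conditional variance of the estimated difference at $\bar x$, given the estimated area.

**Remark 2.3.** Suppose that $(\sigma_1,\sigma_2)$ is unknown and varies in a compact subset of $(0,\infty)^2$, and that level and shortcoming are also maximized over this set. Then Theorem 2.1 remains true with $e$ replaced by its supremum over the variances (see Section 5.6). We do not treat non-normal errors, or curves which coincide on a set of positive measure.

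## 3 The bootstrap and an optimal test

Let $k=k_1+k_2$. The vector $X=(\sqrt{n_{\ell,i}}\,\bar Y_{\ell,i}/\sigma_\ell)_{\ell,i}$ of scaled cell means is sufficient, and we write its distribution as $N(\mu_n(\beta),\mathrm{Id}_k)$. Let $\hat\beta(x)$ and $\tilde\beta(x)$ be measurable minimizers of $|x-\mu_n(\beta)|$ over $B$ and over $\Gamma$, respectively. Define the signed distances

$$\delta_n(\beta)=\operatorname{sgn}(\epsilon-d_1(\beta))\min_{b\in\Gamma}|\mu_n(\beta)-\mu_n(b)|,\qquad \Delta(x)=\delta_n(\hat\beta(x)).$$

We denote the standard normal distribution function and density by $\Phi$ and $\phi$, and put $c=\Phi^{-1}(1-\alpha)>0$.

Algorithm 2 of Bastian et al. (2023) resamples at $\tilde\beta$ if $d_1(\hat\beta)<\epsilon$, and at $\hat\beta$ otherwise. It rejects if $d_1(\hat\beta)$ is below the $\alpha$-quantile of the resampled area. We consider it with the estimators above, known variances and exact quantiles.

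**Theorem 3.1.** *Let $A\subset B^\circ$ be compact, and let $A^\circ$ contain a point satisfying the conditions of Theorem 2.2(2) with $r=2$. Then there is a constant $c_0>0$ such that the following holds for large $n$.*

1. *The power of the bootstrap test is $\pi_n^*(\beta)+O(n^{-1/4})$, uniformly over $\beta\in A$ with $0<\delta_n(\beta)\le\log n$.*
2. *Its size is at least $\alpha+c_0n^{-1/4}$.*

*Moreover, if the nominal level is changed to any sequence $\alpha_n$ for which the test has level $\alpha$, then its maximal shortcoming on $A$ is eventually at least a positive multiple of $n^{-1/4}$.*

Thus the order $n^{-1/4}$ of the bootstrap can be improved by the factor $(\log n)^{3/4}$, and by no more. The improvement is achieved by the following test. It depends on a frequency $\Omega$, a kernel $K$, a bounded function $H$ and small numbers $\rho,\zeta$, which are specified in Section 5.3.

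> **Algorithm 1 (deconvolved distance test).**
>
> (1) Define $S(x)=\Delta(x)+\rho H(\mu_n(\tilde\beta(x)))$ for $x\in\mathbb R^k$.
>
> (2) Let $W$ have Fourier transform $\hat K(\xi/\Omega)e^{|\xi|^2/2}$, and calculate $T=(W*S)(X)$. If $|T-\Delta(X)|>1$, replace $T$ by $\Delta(X)$.
>
> (3) Reject $H_0$ if $T>c+\zeta$ and $\operatorname{dist}(\hat\beta,A)\le n^{-1/4}$.

The function $H$ is needed only for the sharp constant. The algorithm serves to prove attainability, and we make no claim about its behaviour in small samples.

## 4 E-max and polynomial models

We use the following sublevel inequality (see Carbery et al., 1999). If $|\psi^{(j)}|\ge M$ on an interval, where $j\ge1$, then on this interval

$$\lambda\{|\psi|\le t\}\le C_j(t/M)^{1/j}. \tag{4.1}$$

By compactness, (2.1) therefore holds with $\gamma=1/r$ in a smooth model if all zeros of all $\theta_b$, $b\in\Gamma$, have order at most $r$. We consider two cases on $\mathcal X=[0,x_{\max}]$.

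* *E-max models.* Here $m_\ell=\beta_{\ell1}+\beta_{\ell2}x/(\beta_{\ell3}+x)$, with $\beta_{\ell2}\ne0$ and $\beta_{\ell3}>0$ on $B$, and there are at least three doses per group. We put $r=2$.
* *Polynomial models* of degree $r\ge2$ with free coefficients and at least $r+1$ doses per group.

A difference of two E-max curves is a polynomial of degree at most two divided by a positive function. The same is true for a linear combination of the parameter derivatives of one curve. This gives (2.1) and Assumption 2, which are immediate for polynomials.

In both cases there are vectors $h_1,h_2$ with $h_1^\top f_\beta\equiv1$ and $h_2^\top f_\beta=\theta_\beta$. Hence $a_\beta^\top h_2=\epsilon$, and $a_\beta\ne0$. The vector $h=h_1-(a_\beta^\top h_1/\epsilon)h_2$ lies in $\mathcal T_\beta$, and $h^\top f_\beta=1$ at every zero of $\theta_\beta$. Therefore $\omega>0$, and Theorems 2.1 and 2.2 yield the following result.

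**Corollary 4.1.** *In either case let the limiting design proportions be positive. Let $\beta^0\in\Gamma\cap B^\circ$ be such that $\theta_{\beta^0}$ has an interior zero of order $r$. Let $A$ be a closed ball around $\beta^0$ whose radius is sufficiently small and avoids a countable set. Then*

$$\lim_{n\to\infty}\mathcal S_n(A)/\rho_n=\sqrt{2/\pi}\;\mathsf B_r\sup\kappa_\beta\in(0,\infty),$$

*where the supremum is over all $\beta\in\Gamma\cap A$ with a zero of order $r$. In particular, for E-max models,*

$$\mathcal S_n(A)\sim\frac{32}{3\sqrt\pi}\;\mathcal E(t_+^{3/2})\;\big(\sup\kappa_\beta\big)\;n^{-1/4}(\log n)^{-3/4}.$$

For example, take the reference curve $\beta_1=(5,3,1)$ on $[0,4]$ from the simulations of Bastian et al. (2023), and $\beta_2=(5.5,4,3)$. Then $m_2-m_1=3(x-1)^2/\{2(x+1)(x+3)\}$, and the corollary applies with $\epsilon=6+3\log5-12\log(7/3)\approx0.66$. Rescaling both curves gives an example for every threshold.

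## 5 Proofs

We work under the following assumptions.

**Assumption 1.** The set $\mathcal X\subset\mathbb R^d$ is compact. The functions $m_\ell$ and their first two parameter derivatives are jointly continuous for $x\in\mathcal X$ and $\beta$ in a neighbourhood of $B$.

**Assumption 2.** The design points are fixed and each $n_{\ell,i}/n$ has a positive limit. The map $\beta\mapsto(m_\ell(x_{\ell,i},\beta_\ell))_{\ell,i}$ is injective on $B$, with Jacobian of rank $p$.

**Assumption 3.** Condition (2.1) holds with $0<\gamma\le2/3$, and $a_b\ne0$ for $b\in\Gamma$.

These imply that $\mu_n/\sqrt n$ is bi-Lipschitz on $B$, uniformly for large $n$, and that $a_b$ is continuous on $\Gamma$.

### 5.1 Preliminaries

Put $\tau=n^{-\gamma/2}$, so that $n^{-1/2}\le\tau^{3/2}$. The symbol $\tilde O(a_n)$ denotes a quantity bounded by $n^{o(1)}a_n$, and $Z\sim N(0,\mathrm{Id}_k)$.

Fix a base point $b\in\Gamma$. The *coordinates* of $x\in\mathbb R^k$ and of $\beta\in B$ are $x-\mu_n(b)$ and $\mu_n(\beta)-\mu_n(b)$. All estimates are uniform for $b$ in a compact subset of $B^\circ$ and for coordinates in any given ball of radius $n^{o(1)}$. Let $J$ be the Jacobian of $\mu_n$ at $b$, and put

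$$L=(J^\top J)^{-1}J^\top,\qquad u=-\frac{L^\top a_b}{|L^\top a_b|},\qquad y_0=u^\top y.$$

Let $\Pi$ be the orthogonal projection onto $V=\operatorname{range}(J)\cap u^\perp$. Define

$$D(\beta)=\frac{\epsilon-d_1(\beta)}{|L^\top a_b|},\qquad R(y)=\frac{Q_b(Ly)}{|L^\top a_b|},\qquad R_t(y)=R(\Pi y+tu),\qquad g=R_0.$$

The integrand of $Q_b(h)$ is at most $2|h^\top f_b|$ and vanishes where $|\theta_b|>|h^\top f_b|$. Hence $0\le Q_b(h)\le C|h|^{1+\gamma}$. Since $Q_b$ is convex,

$$0\le R(y)\le C\tau|y|^{1+\gamma},\qquad |R(y)-R(z)|\le C\tau(|y|+|z|)^\gamma|y-z|. \tag{5.1}$$

**Lemma 5.1.** *Let $y$, $t$ and $w\in V$ be $\tilde O(1)$.*

1. *If $\beta$ has coordinates $y$, then*
$$D(\beta)-t=(1+\tilde O(\tau))\{y_0-t-R_t(y)\}+\tilde O(\tau^{3/2}), \tag{5.2}$$
$$\delta_n(\beta)=y_0-g(y)+\tilde O(\tau^{3/2}). \tag{5.3}$$
2. *Some point of $\Gamma$ has coordinates $w+g(w)u+\tilde O(\tau^{3/2})$. Every point of $\Gamma$ with coordinates $\tilde O(1)$ is of this form.*
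3. *If $x$ has coordinates $y$, then (5.2) and (5.3) hold with $\beta=\hat\beta(x)$, and $\tilde\beta(x)$ has coordinates $\Pi y+\tilde O(\tau^{1/2})$.*

*Proof.* By Taylor's formula, a parameter with coordinates $y$ satisfies $\beta=b+Ly+\tilde O(1/n)$ and $y=y_0u+\Pi y+\tilde O(n^{-1/2})$. Also
$$d_1(b+h)=\epsilon+a_b^\top h+Q_b(h)+O(|h|^2).$$
Thus $D(\beta)=y_0-R(y)+\tilde O(n^{-1/2})$. By (5.1), $|R(y)-R_t(y)|\le\tilde O(\tau)|y_0-t|$, which gives (5.2).

The function $s\mapsto D(b+L(w+su))$ changes sign on $[-1,1]$. Together with (5.2) for $t=0$, this proves (2).

Let $\Psi(y)=y_0-g(y)$. Part (2) with $w=\Pi y$ gives $|\delta_n(\beta)|\le|\Psi(y)|+\tilde O(\tau^{3/2})$. Since $g$ does not depend on $y_0$, the Lipschitz constant of $\Psi$ on the balls under consideration is $1+\tilde O(\tau^2)$. Moreover, $\Psi=\tilde O(\tau^{3/2})$ at the nearest point of $\Gamma$. This gives the reverse inequality. By (5.2) the signs of $\delta_n(\beta)$ and $\Psi(y)$ agree unless $\Psi(y)=\tilde O(\tau^{3/2})$. Hence (5.3) holds.

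Both estimators in (3) have coordinates of norm at most $2|y|$. The normal equations give $J^\top\{y-J(\hat\beta-b)\}=\tilde O(1)$. So $\hat\beta$ has coordinates $y_0u+\Pi y+\tilde O(n^{-1/2})$, and (1) applies. By (2), the squared distance from $y$ to a boundary point above $w$ is $|y-\Pi y|^2+|\Pi y-w|^2+\tilde O(\tau)$. Comparison with $w=\Pi y$ proves the claim for $\tilde\beta$. ∎

Suppose that $\delta=\delta_n(\beta)=\tilde O(1)$ and that $b$ is a point of $\Gamma$ attaining this distance. Then the coordinates of $\beta$ satisfy $|y|=|\delta|$, so (5.3) and (5.1) yield

$$\Pi y=\tilde O(\tau^{1/2}),\qquad y_0=\delta+\tilde O(\tau^{3/2}). \tag{5.4}$$

If a function $m$ depends only on $\Pi y$, conditioning on $\Pi Z$ and expanding $\Phi$ to second order gives

$$\big|\mathbb P\{y_0+Z_0>m(y+Z)\}-\Phi(y_0-\mathbb Em(y+Z))\big|\le\operatorname{Var}m(y+Z). \tag{5.5}$$

We will discard the event $|Z|>(\log n)^{2/3}$ without comment, as its probability is smaller than every power of $1/n$.

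**Lemma 5.2.** *Under the alternative, $\pi_n^*(\beta)\le\Phi(\delta_n(\beta)-c)$. The difference is $O(\tau(\log n)^{-1-\gamma})$, uniformly over $\beta\in A$ with $0<\delta_n(\beta)\le\log n$.*

*Proof.* Take a nearest point $b\in\Gamma$ as base point. The inequality is the Neyman–Pearson bound for testing $b$ against $\beta$. With $l=\log n$ and the constant $C$ of (5.1), put

$$m(y)=C\tau\{2l^{-1-\gamma}+l^{1-\gamma}(|\Pi y|^2-p+1)\}.$$

Then
$$\mathbb Em(y+Z)=C\tau\{2l^{-1-\gamma}+l^{1-\gamma}|\Pi y|^2\}\ge g(y)+C\tau l^{-1-\gamma}.$$
Reject if the coordinates $y$ of $X$ satisfy $y_0>c+m(y)$ and $|y|\le2l$.

At a null parameter with coordinates of norm at most $3l$, (5.3) and (5.5) bound the rejection probability by $\Phi(-c-C\tau l^{-1-\gamma})+\tilde O(\tau^{3/2})<\alpha$. At all other null parameters it is negligible. By (5.4) and (5.5), the power at $\beta$ is as claimed. ∎

**Rescaling.** For a constant $\nu>0$ put

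$$\Omega^2=\nu\log(1/\tau),\qquad \rho=\tau\Omega^{-1-\gamma}=\nu^{-(1+\gamma)/2}\rho_n,\qquad t_n=(\sqrt n\,\Omega)^{-1}.$$

The error in Lemma 5.2 is $o(\rho)$. Define

$$G_{n,b}(z)=\frac{g(z/\Omega)}{\rho}=\frac{Q_b(t_n\sqrt nL\Pi z)}{\sqrt n|L^\top a_b|\,t_n^{1+\gamma}}.$$

These functions are convex and satisfy $0\le G_{n,b}(z)\le C|z|^{1+\gamma}$, so they are relatively compact for locally uniform convergence.

If $b\to\beta$ as $n\to\infty$, then $\sqrt n|L^\top a_b|\to s_\beta$, the matrix $\Pi$ tends to a projection $\Pi_\beta$, and $\sqrt nL\Pi$ tends to a map $U_\beta=U_\beta\Pi_\beta$. This map is an isometry from the range of $\Pi_\beta$ onto $\mathcal T_\beta$. We identify a profile $G$ with the function $G\circ U_\beta$ on $\mathbb R^k$, which does not change $\mathcal E(G)$.

Every limit of $G_{n,b}$ is then a profile. Conversely, since $t_{n+1}/t_n\to1$, every profile is such a limit along a subsequence of $n$. A persistent profile is a limit along the full sequence.

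**Kernels.** Let $K$ be a real even function with $\int K=1$ whose Fourier transform is smooth and supported in the ball of radius $r_0$. Put $K_\Omega=\Omega^kK(\Omega\,\cdot)$ and $\Lambda=e^{r_0^2\Omega^2/2}$, and define $W$ as in Algorithm 1. Convolution with $W$ or $K_\Omega$ preserves affine functions, and

$$\mathbb E(W*m)(y+Z)=(K_\Omega*m)(y) \tag{5.6}$$

for $m$ of polynomial growth. Integration by parts in the Fourier integral gives $(1+|y|)^j|W(y)|\le C_j\Omega^{j+k}\Lambda$ for every $j$. Hence $\int(1+|y|)^2|W|=\tilde O(\Lambda)$, and the part of this integral outside a suitable ball of radius $n^{o(1)}$ is $O(n^{-2})$. The same holds for $K_\Omega$ with $\Lambda$ replaced by 1. As $|\Delta|\le C\sqrt n$, we may convolve the expansions in Lemma 5.1, at the price of a factor $\Lambda$ in the case of $W$.

Let $b,b'\in\Gamma$ be such that $z=\Omega(\mu_n(b)-\mu_n(b'))$ is bounded. Evaluating $\rho^{-1}(\Delta-K_\Omega*\Delta)(\mu_n(b))$ by (5.3), once with each base point, gives

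$$(K*G_{n,b})(0)=(K*G_{n,b'}-G_{n,b'})(z)+o(1). \tag{5.7}$$

The left side is uniformly bounded. By Lemma 5.1(2), every point in the range of $\Pi_\beta$ is a limit of such $z$ when $b'\to\beta$. Thus $\|K*G-G\|_\infty\le C$ for all profiles at points of $\Gamma\cap A$. Taking $r_0=1$ shows that $e(A)<\infty$.

### 5.2 Proof of the lower bounds in Theorem 2.1

Let $\nu>1$. Consider a subsequence along which $b\to\beta\in\Gamma\cap A^\circ$, $G_{n,b}\to G$, and there are level $\alpha$ tests $\varphi$ with shortcoming at most $M\rho$ on $A$. We show that

$$M\ge\sqrt{2/\pi}\;\mathcal E(G). \tag{5.8}$$

By sufficiency we may regard $\varphi$ as a function of the coordinates of $X$. The function $\pi(y)=\mathbb E\varphi(y+Z)$ is 1-Lipschitz and extends to an entire function.

*Step 1: the power function approximates the boundary.* Let $w\in V$ with $|w|\le2\Omega^2$. Lemma 5.1(2) and the level condition give

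$$\pi(w)\le\alpha+\tilde O(\tau). \tag{5.9}$$

The parameter $b+L(cu+w)$ lies in $A$, and its signed distance is $c-g(w)+\tilde O(\tau^{3/2})>0$. By Lemma 5.2 the envelope there is $1/2-\phi(0)g(w)+o(\rho)$. Therefore $F_n(z)=\{1/2-\pi(cu+z/\Omega)\}/\rho$ satisfies

$$-o(1)\le F_n(z)-\phi(0)G_{n,b}(z)\le M+o(1)\qquad(z\in V,\ |z|\le2\Omega^3). \tag{5.10}$$

*Step 2: the test is close to a half-space test.* Let $\varphi_0(y)=1\{y_0>c\}$ and $Y=cu+w+Z$. The functions $\varphi_0-\varphi$ and $1-e^{-c(y_0-c)}$ never have opposite signs. A change of measure gives

$$\mathbb E\Big[|\varphi_0-\varphi|(Y)\,\big|1-e^{-c(Y_0-c)}\big|\Big]=\tfrac12-\pi(cu+w)+e^{c^2/2}\{\pi(w)-\alpha\}.$$

By (5.9) and (5.10), this is at most $\tilde O(\tau)$. Splitting according to whether $|Y_0-c|\le\sqrt\tau$, we obtain

$$\mathbb E|\varphi_0-\varphi|(Y)=\tilde O(\tau^{1/2}).$$

The power of $\varphi_0$ equals $1/2$ on $cu+V$, and hence on its complexification. An imaginary shift $iy$ of the mean multiplies the modulus of the Gaussian density by $e^{|y|^2/2}$. Thus, for $x,y\in V$ with $|x|\le2\Omega^3$ and large $n$,

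$$|F_n(x+iy)|\le\tilde O(\tau^{-1/2})\,e^{|y|^2/(2\Omega^2)}\le\exp\Big\{\frac{\Omega^2}2+\frac{|y|^2}{2\Omega^2}\Big\}. \tag{5.11}$$

The last inequality uses $\nu>1$.

*Step 3: every limit is band-limited.* Fix $x\in V$ with $|x|\le\Omega^3$ and a unit vector $v\in V$. Consider

$$z\mapsto F_n(x+zv)\,e^{iz}\,(z+i)^{-2}\,e^{-z^2/\Omega^4}$$

on the rectangle $|\operatorname{Re}z|\le\Omega^3$, $0\le\operatorname{Im}z\le\Omega^2$. By (5.10) its modulus on the lower side is at most $C(1+|x|)^2$. By (5.11) its modulus on the other three sides is at most $\exp(1)$. The maximum principle, applied at $z=it$, yields

$$|F_n(x+itv)|\le C(1+|x|)^2(1+t)^2e^{t}\qquad(0\le t\le\Omega^2).$$

Identify $V$ with the range of $\Pi_\beta$ by isometries tending to the identity. By Montel's theorem, a subsequence of $F_n$ converges to a band-limited function $F$. By (5.10), $\|F-M/2-\phi(0)G\|_\infty\le M/2$. Since $2\phi(0)=\sqrt{2/\pi}$, this proves (5.8).

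Letting $\nu\downarrow1$ gives the lower bound in (2.2) and statement (1).

For statement (2) take $b=\beta$ and note that

$$Q_\beta(th)+Q_\beta(-th)=2\int(|th^\top f_\beta|-|\theta_\beta|)_+\ge c_0t^{1+\gamma}$$

for some $c_0>0$ and all small $t>0$. So no limit $G$ of $G_{n,\beta}$ is twice differentiable at $0$. A uniform limit of band-limited functions is band-limited, hence smooth, and therefore $\mathcal E(G)>0$. By (5.8), no subsequence of $\mathcal S_n(A)/\rho_n$ tends to zero. ∎

### 5.3 Proof of the upper bound in Theorem 2.1

Fix $\eta,\nu\in(0,1)$ and $1<r_0<\nu^{-1/2}$. Choose $K$ as above with $\hat K=1$ near the closed unit ball, so that $K*F=F$ for band-limited $F$. Since $\Lambda\tau^{1/2}$ is a negative power of $n$,

$$\tilde O(\Lambda\tau^{3/2}+\Lambda^2\tau^2)=o(\rho). \tag{5.12}$$

Put $\zeta=(e(A)+3\eta)\rho$ and $A_i=\{\beta:\operatorname{dist}(\beta,A)\le in^{-1/4}\}$.

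*Step 1: construction of $H$.* Let $M$ be a large constant. Choose a maximal family of points $b_j\in\Gamma\cap A_3$ whose images $x_j=\mu_n(b_j)$ are $M/\Omega$-separated. Define

$$\psi_j(x)=(2-\Omega|x-x_j|/M)_+,\qquad w_j=\psi_j\big/\max\Big(1,\sum_i\psi_i\Big).$$

Then $\sum_jw_j\le1$, with equality on $\mu_n(\Gamma\cap A_3)$. The supports have bounded overlap, so

$$\sum_j|w_j(x)-w_j(x')|\le C\,\Omega|x-x'|/M. \tag{5.13}$$

By relative compactness, there are points $\beta^j\in\Gamma\cap A$ and profiles $G_j$ at $\beta^j$ such that $b_j-\beta^j\to0$ and $G_{n,b_j}-G_j\to0$ locally uniformly. Both convergences are uniform in $j$. Choose band-limited functions $F_j=F_j\circ\Pi_{\beta^j}$ such that $H_j=G_j-F_j$ satisfies $\|H_j\|_\infty\le e(A)+\eta$. Put

$$H(x)=\sum_jw_j(x)H_j(\Omega(x-x_j)).$$

The functions $G_j$ and $F_j$ obey a common polynomial bound, $G_j$ is convex, and $F_j=K*F_j$. Hence the $H_j$ are uniformly Lipschitz on bounded sets. For fixed $M$, the function $H$ is therefore bounded with Lipschitz constant $O(\Omega)$.

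*Step 2: the remaining bias.* For a base point $b\in\Gamma\cap A_3$ define

$$m(y)=g(y)-\rho H(\mu_n(b)+\Pi y),\qquad \mathsf b=(K_\Omega*m)(0).$$

Write $\bar w_j=w_j(\mu_n(b))$ and $z_j=\Omega(\mu_n(b)-x_j)$. Only indices with $|z_j|\le2M$ have $\bar w_j>0$. By (5.13),

$$\frac{\mathsf b}{\rho}=\sum_j\bar w_j\Big\{(K*G_{n,b})(0)-\int K(z)H_j(z_j+\Pi z)\,dz\Big\}+O(1/M).$$

By (5.7), the first term in braces is $(K*G_j-G_j)(z_j)+o(1)$. Since $\Pi-\Pi_{\beta^j}\to0$, the integral is
$$(K*H_j)(z_j)+o(1)=(K*G_j-F_j)(z_j)+o(1).$$
Their difference is $-H_j(z_j)+o(1)$. Taking first $M$ and then $n$ large, we conclude that, uniformly in $b$,

$$|\mathsf b|\le(e(A)+2\eta)\rho. \tag{5.14}$$

*Step 3: level and power.* Let $\beta\in A_2$ with $|\delta|\le\log n$, where $\delta=\delta_n(\beta)$. Take a nearest point $b\in\Gamma$ as base point; it lies in $A_3$. Lemma 5.1(3) gives $S(\mu_n(b)+y)=y_0-m(y)+\tilde O(\tau^{3/2})$. Hence

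$$(W*S)(\mu_n(b)+y)=y_0-(W*m)(y)+\tilde O(\Lambda\tau^{3/2}).$$

The function $W*m$ depends only on $\Pi y$ and is bounded by $\tilde O(\Lambda\tau)(1+|y|)^2$. In particular, the replacement in step (2) of the algorithm has negligible probability.

Now let $y$ be the coordinates of $\beta$. By (5.4) and the Lipschitz bounds for $g$ and $H$, we have $(K_\Omega*m)(y)=\mathsf b+\tilde O(\tau^{3/2})$. From (5.4)–(5.6) and (5.12),

$$\mathbb P_\beta(T>c+\zeta)=\Phi(\delta-c-\zeta-\mathsf b)+o(\rho).$$

By (5.14), $\eta\rho\le\zeta+\mathsf b\le(2e(A)+5\eta)\rho$. For $\delta\le0$ the rejection probability is thus below $\alpha$ for large $n$. For $\beta\in A$ and $\delta>0$ it is at least

$$\Phi(\delta-c)-\phi(0)(2e(A)+5\eta)\rho-o(\rho). \tag{5.15}$$

Next let $\beta\in A_2$ with $|\delta|>\log n$. The segment from $\beta$ to $\hat\beta$ lies in $B$, and its image stays within $C|Z|$ of $\mu_n(\beta)$. So it misses $\Gamma$, and $|\Delta(X)-\delta|\le2|Z|$. Since $|T-\Delta(X)|\le1$, the statistic $T$ is on the correct side of $c+\zeta$, up to a negligible probability. Finally, for $\beta\notin A_2$ the event $\hat\beta\in A_1$ is negligible.

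Thus Algorithm 1 has level $\alpha$ for large $n$, and (5.15) bounds its power from below at all alternatives in $A$. Apply Lemma 5.2 and let $\eta\downarrow0$ and $\nu\uparrow1$. ∎

### 5.4 Proof of Theorem 2.2

Let $b_j\to\beta$ and $t_j\downarrow0$, and fix $h\in\mathbb R^p$. The integrand of $Q_{b_j}(t_jh)$ is $O(t_j)$ and is supported in $\{|\theta_{b_j}|\le Ct_j\}$. By (4.1), a compact part of $\mathcal X$ on which $\theta_\beta$ has only zeros of order below $r$ contributes $O(t_j^{1+1/(r-1)})=o(t_j^{1+1/r})$. This proves (1).

For (2) it remains to consider a small interval around $\bar x$ on which $|\theta_{b_j}^{(r)}|\ge r!|q|/2$. On it, $\theta_{b_j}^{(r-1)}$ has a unique zero $\bar x_j$, and $\bar x_j\to\bar x$. Substitute

$$x=\bar x_j+(t_j\omega/|q|)^{1/r}\xi,\qquad P_j(\xi)=\operatorname{sgn}(q)\,\theta_{b_j}(x)/(t_j\omega).$$

Then $|P_j^{(r-1)}(\xi)|\ge|\xi|$. By (4.1), the set $\{|\xi|>M,\ |P_j|\le C\}$ has measure $O(M^{-1/(r-1)})$, uniformly in $j$. On bounded sets, $P_j(\xi)$ differs by $o(1)$ from $\xi^r$ plus its Taylor polynomial of degree $r-2$ at $0$.

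Pass to a subsequence along which the coefficient vector of this Taylor polynomial either converges or tends to infinity in norm. In the second case $|P_j|\to\infty$ almost everywhere along a further subsequence, and the profile is zero. In the first case $P_j$ tends to a monic polynomial $P$, and dominated convergence gives

$$\frac{Q_{b_j}(t_jh)}{s_\beta t_j^{1+1/r}}\longrightarrow\kappa_\beta\,\chi_P\big(-\operatorname{sgn}(q)\,h^\top f_\beta(\bar x)/\omega\big). \tag{5.16}$$

The linear form on the right has norm one on $\mathcal T_\beta$. So this profile $G$ has $\mathcal E(G)=\kappa_\beta\mathcal E(\chi_P)$, which proves the inequality.

For $r=2$ we may assume $P=\xi^2-a$. With $\chi(t)=\frac83t_+^{3/2}$, integration gives
$$\chi_P(t)=\chi(a+t)-\chi(a)-\chi'(a)t.$$
Translations and affine terms do not change $\mathcal E$, so $\mathcal E(\chi_P)=\mathcal E(\chi)=\mathsf B_2$. The choice $b_t=\beta$ gives a persistent profile with $P=\xi^2$.

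In the polynomial model, any monic $P$ is obtained from the family

$$\theta_{b_t}(x)=l_t\operatorname{sgn}(q)\,t\omega\,P\big((x-\bar x)(|q|/(t\omega))^{1/r}\big),$$

where only $\beta_1$ is varied and $l_t\to1$ is chosen such that $b_t\in\Gamma$. This proves equality. It also shows that $\mathsf B_r<\infty$, by Theorem 2.1. Finally, $\mathsf B_r>0$, because $\chi_{\xi^r}$ is nonzero and homogeneous of degree $1+1/r$, hence not smooth. ∎

### 5.5 Proof of Theorem 3.1

Here $\tau=n^{-1/4}$. Consider a parameter with coordinates $y=\tilde O(1)$. By (5.2) and (5.5), for $t=\tilde O(1)$,

$$\mathbb P\{D(\hat\beta)>t\}=\Phi(y_0-t-\mathbb ER_t(y+Z))+\tilde O(\tau^{3/2}).$$

So the $(1-\alpha)$-quantile of $D(\hat\beta)$ is $y_0+c-\mathbb ER_{y_0+c}(y+Z)+\tilde O(\tau^{3/2})$.

Now let $y$ be the coordinates of the data. If $D(\hat\beta)\le0$, the bootstrap quantile is $D(\hat\beta)+c+o(1)$ and the test does not reject. Otherwise Lemma 5.1 shows that the quantile is $c+g(y)-\mathbb ER_c(y+Z)+\tilde O(\tau^{3/2})$. By (5.2), the rejection region is therefore

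$$y_0>c+g(y)+R_c(y)-\mathbb ER_c(y+Z),$$

up to a shift of the right side by $\tilde O(\tau^{3/2})$. By (5.5), the rejection probability at a parameter with coordinates $y$ equals

$$\Phi\big(y_0-c-\mathbb Eg(y+Z)-\mathbb ER_c(y+Z)+\mathbb ER_c(y+\sqrt2Z)\big)+\tilde O(\tau^{3/2}). \tag{5.17}$$

This is uniform for nominal levels in compact subsets of $(0,1/2)$. Statement (1) follows from (5.1), (5.4) and Lemma 5.2.

Take the tangent point $\beta$ as base point. By (5.16), $R(y)/\tau\to\kappa_\beta\chi(v^\top y+\varrho y_0)$ for a unit vector $v$ in the range of $\Pi_\beta$ and some $\varrho\in\mathbb R$. For $a\in\mathbb R$, consider the point of $\Gamma$ above $w=a\Pi v$. At this point (5.17) equals $\alpha+\phi(c)\kappa_\beta\tau\{\mathsf h(a)+o(1)\}$, where

$$\mathsf h(a)=\chi(a)-\mathbb E\chi(a+N)-\mathbb E\chi(a+\varrho c+N)+\mathbb E\chi(a+\varrho c+\sqrt2N)$$

and $N\sim N(0,1)$. As $a\to-\infty$, the last term is $\exp\{-(1+o(1))a^2/4\}$, while the two negative terms have modulus $\exp\{-(1+o(1))a^2/2\}$. Thus $\mathsf h(a)$ is eventually positive and tends to zero. This proves (2) and shows that $\mathsf h$ is not constant.

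For the final claim, note that the rejection probability is monotone in the nominal level. By (2), $\alpha_n<\alpha$ for large $n$. If $\alpha_n\le\alpha/2$, the rejection probability at $\beta$ is at most $\alpha/2+o(1)$. Otherwise pass to a subsequence along which $\alpha_n$ converges. Since $\mathsf h$ is not constant, the rejection probabilities at two points of $\Gamma\cap A^\circ$ differ by at least a positive multiple of $\tau$, and the larger one is at most $\alpha$. These points are limits of alternatives in $A$, because $a_b\ne0$. As $\pi_n^*\ge\alpha$, the claim follows by continuity of the power function. ∎

### 5.6 Proof of the statement in Remark 2.3

The proofs above use the variances only through the convergence of $n_{\ell,i}/(n\sigma_\ell^2)$. They therefore apply to convergent sequences of variances. By compactness, Lemma 5.2 and (5.15) hold uniformly in $\sigma=(\sigma_1,\sigma_2)$, with $e(A)$ replaced by its supremum.

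Estimate $\sigma$ from the within-cell sums of squares, and round the result to a finite $n^{-1/2}$-net of the given compact set. This estimator $\hat\sigma$ is independent of the cell means, and $\mathbb E|\hat\sigma-\sigma|=O(n^{-1/2})$.

Apply the test designed for the value $\hat\sigma$. The laws of the cell means under $\sigma$ and $\sigma'$ have total variation distance $O(|\sigma-\sigma'|)$, and $\Phi(\delta_n(\beta)-c)$ is uniformly Lipschitz in $\sigma$. So level and power bounds change by $O(n^{-1/2})=o(\rho_n)$, and multiplying the test by $1-Cn^{-1/2}$ restores the level.

For Algorithm 1 this proves the upper bound. For the test in Lemma 5.2 it shows that the lemma also holds for the envelope with unknown variances. The lower bounds then follow from Section 5.2 for each fixed $\sigma$. ∎
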